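\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ep}{\epsilon}
\newcommand{\db}{\mathrm{d_B}}
\newcommand{\pers}{\operatorname{pers}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\Pers}{\mathsf{Pers}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\BB}{\mathbb{B}}

\title{Instance-Optimal and Dimension-Free\\ Differentially Private Persistence Diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how accurately a persistence diagram can be released under $(\ep,\delta)$-differential privacy given its sensitivity $\Delta$ in the bottleneck distance. Around every diagram $P$, the optimal error is the resolution $t\ge\Delta/\ep$ at which $t$ overtakes $(\Delta/\ep)\sqrt{N_P(t)}$, where $N_P(t)$ counts the features of $P$ that are distinguishable at resolution $t$. One polynomial-time mechanism attains this error at all diagrams, for any filtration. It perturbs the diagram by the divergence of a Gaussian flow. As a consequence, the diagram of the $L^1$-distance to measure (DTM) of $n$ points in the unit ball, with mass parameter $m$, can be released with error $\tilde O((mn\ep)^{-1/2})$ regardless of the ambient dimension. We prove that no private mechanism improves on this rate in high dimension. For fixed $m$ the same rate holds for estimating the population diagram, where the previous guarantee was $n^{-1/d}$. We also privatize \v{C}ech diagrams, although their sensitivity does not decrease with $n$.
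\end{abstract}

\section{Introduction}

Topological data analysis (TDA) describes the shape of a data set, most often by a persistence diagram. Many of its applications concern gene expression, brain imaging and other high-dimensional records of individuals. Differential privacy (DP; Dwork et al., 2006) is the standard guarantee for publishing statistics of such records. For a vector-valued statistic there is a routine way to obtain it: bound the sensitivity and add Gaussian noise. Persistence diagrams have had no counterpart of this routine. They are unordered, their size varies, and their metric is governed by the single worst-matched point.

Kang, Kim, Sohn and Awan (2023) initiated private TDA. They showed that \v{C}ech diagrams have bottleneck sensitivity of constant order, whereas diagrams of the $L^1$-DTM have sensitivity $O(1/n)$. They then ran the exponential mechanism over diagrams with at most $k$ points. The output is $\ep$-DP and lies within $\tilde O(k/(n\ep))$ of the best $k$-point approximation of the true diagram. Their bound on the distance to the true diagram has an additional term $n^{-1/d}$ in dimension $d$, which is uninformative for $d\gtrsim\log n$. The mechanism is sampled approximately, by a Markov chain. They asked how to choose $k$ privately, how to obtain end-to-end privacy, how to handle other filtrations, and what approximate DP would gain.

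General tools do not settle these questions. Private synthetic data have Wasserstein error about $(n\ep)^{-1/d}$ (Boedihardjo et al., 2022; He et al., 2023), where $d$ can be replaced by an intrinsic dimension (He, 2026). Mechanisms for abstract metric spaces (Boedihardjo et al., 2024) give pure privacy at a cost set by metric entropy, which is polynomially too large here (Remark~\ref{rem:pure}).

\medskip
\noindent{\bf Our Contributions:} We construct a Gaussian mechanism for persistence diagrams and prove that it is optimal. The idea is to let the noise move mass between neighboring cells of a grid, in proportion to a private estimate of the mass nearby. Although the mass may vary by many orders of magnitude from cell to cell, a short argument shows that the noisy grid determines the diagram to within a bounded number of cells. Write $\sigma=\Delta/\ep$.
\begin{itemize}
\item We assign to every diagram $P$ a number $\alpha_\sigma(P)$. Every mechanism calibrated to sensitivity $\Delta$ has error $\gtrsim\alpha_\sigma(P)$ near $P$ (Theorem~\ref{thm:lower}).
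\item We give a polynomial-time mechanism with error $\tilde O(\alpha_\sigma(P))$ at every $P$ (Theorem~\ref{thm:main}). This is $\tilde O(\sigma\sqrt k)$ if $P$ has $k$ significant points, with $k$ unknown, and $\tilde O(\sqrt\sigma)$ for all diagrams in the unit square if $\sigma\le1$. The total number of points enters only through its double logarithm.
\item We show that the dimension-free minimax error for private DTM diagrams is $(mn\ep)^{-1/2}$ up to logarithms (Theorem~\ref{thm:dtm}). Here the lower bound holds for all private mechanisms, including those that read the raw data.
\item We give a private aggregator for lists of diagrams (Theorem~\ref{thm:agg}). With it, \v{C}ech diagrams of samples yield consistent private estimators of the diagram of the support (Corollary~\ref{cor:cech}).
\end{itemize}

Some ingredients come from elsewhere. Noise on flows between pixels, with a fixed scale, was used by Levine and Feizi (2020) to certify image classifiers. We select local scales by the inverse sensitivity method (Asi and Duchi, 2020). The aggregator follows the sample-and-aggregate scheme of Nissim et al.\ (2007), with the filtering of Tsfadia et al.\ (2022) and Ashtiani and Liaw (2022). The lower bounds are reconstruction attacks (Dinur and Nissim, 2003) with Fourier decoding (Dwork and Yekhanin, 2008).

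\medskip
\noindent{\bf Organization:} Section~\ref{sec:prelim} collects background. Section~\ref{sec:price} defines $\alpha_\sigma$ and states the lower bound. Section~\ref{sec:mech} presents the mechanism, and Section~\ref{sec:app} applies it to DTM and \v{C}ech diagrams. Section~\ref{sec:disc} discusses limitations. The proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation} We write $A\lesssim B$ or $A=O(B)$ if $|A|\le CB$ for an absolute constant $C$, and $A\approx B$ if also $B\lesssim A$. The symbol $\tilde O$ hides logarithmic factors, including $\log(1/\delta)$. The plane carries the $\ell_\infty$ metric, $B(p,r)$ is a closed square, and $S^r=\bigcup_{p\in S}B(p,r)$. Data lie in the closed unit ball $\BB$ of $\mathbb R^d$, with norm $|\cdot|$, Euclidean unless stated otherwise. Throughout,
\[
0<\ep\le1,\qquad 0<\delta\le\ep/100,\qquad \delta_0=\delta/6,\qquad \sigma=\Delta/\ep .
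\]

\subsection{Persistence Diagrams and Their Stability}

For $p=(p_1,p_2)$ let $\pers(p)=(p_2-p_1)/2$, the signed distance to the diagonal. A \emph{diagram} is a finite multiset of points with $\pers>0$, which we identify with its counting measure. Let $\Pers_M$, $M\ge3$, be the set of diagrams with at most $M$ points. The bottleneck distance $\db(P,P')$ is the least $r$ for which some partial matching pairs only points within distance $r$ and covers all points of $P$ and $P'$ with $\pers>r$.

For finitely supported measures on the plane, write $\nu\sim_r\nu'$ if
\[
\nu(S)\le\nu'(S^r)\quad\text{and}\quad\nu'(S)\le\nu(S^r)\qquad\text{for all }S\subset\{\pers>r\}.
\]
This holds if $\nu'$ arises from $\nu$ by moving mass by at most $r$ and deleting mass with $\pers\le r$. Clearly $\nu\sim_r\nu'\sim_s\nu''$ implies $\nu\sim_{r+s}\nu''$. For diagrams, $P\sim_rP'$ is equivalent to $\db(P,P')\le r$. Indeed, Hall's theorem gives a matching covering the required points on each side, and the Mendelsohn--Dulmage theorem merges the two.

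The sublevel sets of a continuous function on a compact triangulable space have a diagram in each degree $q$, possibly with infinitely many points near the diagonal. We use two standard facts.
\begin{itemize}
\item \emph{Stability} (Cohen-Steiner et al., 2007; Chazal et al., 2016a). The diagrams of $f$ and $g$ are within bottleneck distance $\|f-g\|_\infty$.
\item \emph{Nerve theorem} (Bauer et al., 2023). If $f$ is the minimum of $I$ coercive convex functions on $\mathbb R^d$, its diagrams are those of the filtered nerve of their sublevel sets. In particular it has at most $I^{q+1}$ points in degree $q$.
\end{itemize}
For DTM and \v{C}ech diagrams of data in $\BB$, all finite coordinates lie in $[0,1]$. We record the one infinite death time as $4$, which changes no distance between such diagrams.

\subsection{Differential Privacy}

Two laws are \emph{$(\ep,\delta)$-close} if the probability of any event under either is at most $e^\ep$ times its probability under the other, plus $\delta$. A mechanism is \emph{$(\ep,\delta)$-DP} if its output laws are $(\ep,\delta)$-close on any two data sets that differ in one entry.

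\begin{definition}
A mechanism on $\Pers_M$ is \emph{private at sensitivity $\Delta$} if its output laws on $P$ and $P'$ are $(\ep,\delta)$-close whenever $\db(P,P')\le\Delta$.
\end{definition}

Applied to any statistic of bottleneck sensitivity at most $\Delta$, such a mechanism is $(\ep,\delta)$-DP. By stability, this covers every function on a fixed finite complex whose values have sensitivity $\Delta$. Examples are kernel density estimates on a grid, average images and average connectivity networks.

We use the following standard facts (McSherry and Talwar, 2007; Dwork and Roth, 2014).
\begin{enumerate}
\item[(P1)] Laplace laws of scale $s/\ep$ whose centers differ by at most $s$ are $(\ep,0)$-close. So are laws proportional to $e^{-u}$ and $e^{-u'}$ if $|u-u'|\le\ep/2$.
\item[(P2)] For $\ep<1$, $N(0,I)$ and $N(v,I)$ are $(\ep,\delta)$-close if $\|v\|_2<\ep/\sqrt{2\log(1.25/\delta)}$.
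\item[(P3)] Products of at most $K$ pairs of $(\ep,0)$-close laws are $(\ep\sqrt{2K\log(1/\delta)}+2K\ep^2,\delta)$-close.
\item[(P4)] The parameters of adaptively composed steps add. If the guarantee of a later step fails on earlier outcomes of probability at most $\delta'$, then $\delta'$ is added to $\delta$.
\item[(P5)] The ends of a chain of $j$ pairs of $(\ep,\delta)$-close laws are $(j\ep,je^{j\ep}\delta)$-close.
\end{enumerate}

\section{The Cost of Privacy at a Given Persistence Diagram}\label{sec:price}

The number of points of a diagram is not the right measure of its complexity.

\begin{example}
Let $P$ consist of $M$ copies of one point $p$. All of them may move when one record changes, so perturbing them independently requires noise of order $\sigma\sqrt M$. Perturbing their number is worse, since a miscount by one can cause error of order $\pers(p)$. A good mechanism should treat $P$ as a single feature and report its multiplicity exactly. It must do so even though, in general, points do not form separate clusters.
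\end{example}

\begin{definition}
The \emph{effective number of features} of $P$ at resolution $t>0$, and the \emph{critical resolution} of $P$, are
\[
N_P(t)=\frac1{4t^2}\operatorname{area}\Big(\bigcup_{p\in P,\ \pers(p)>t}B(p,t)\Big),\qquad
\alpha_\sigma(P)=\inf\big\{t\ge\sigma:\ \sigma\sqrt{N_P(t)}\le t\big\}.
\]
\end{definition}

\begin{lemma}\label{lem:N}
\emph{(a)} $N_P$ is nonincreasing. If $\db(P,P')\le s$, then $N_{P'}(t+s)\le\big(\frac{t+2s}{t+s}\big)^2N_P(t)$ and $|\alpha_\sigma(P)-\alpha_\sigma(P')|\le s$.

\emph{(b)} Among the points of $P$ with $\pers>t$, take a maximal subset with pairwise distances at least $2t$. Its size $k$ satisfies $k\le N_P(t)\le9k$.

\emph{(c)} If $P$ has at most $k$ distinct points with $\pers>t$, then $\alpha_\sigma(P)\le\max\{\sigma,t,\sigma\sqrt k\}$. If $P\subset[0,R]^2$, then $N_P(t)\le(R/t)^2$ and $\alpha_\sigma(P)\le\max\{\sigma,\sqrt{R\sigma}\}$.
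\end{lemma}

\begin{theorem}[Lower bound at every diagram]\label{thm:lower}
Let $\M$ be private at sensitivity $\Delta$. For every $P\in\Pers_M$ there is $P'\in\Pers_M$ with $\db(P,P')\le\alpha_\sigma(P)/2$ such that
\[
\mathbb P\big[\db(\M(P'),P')\ge\alpha_\sigma(P)/1000\big]\ge1/20 .
\]
\end{theorem}

The mechanism here may be designed with knowledge of $P$. By Lemma~\ref{lem:N}(a), $\alpha_\sigma(P')\approx\alpha_\sigma(P)$.

\begin{remark}\label{rem:pure}
With $\delta=0$, the worst-case error on $[0,R]^2$ is $\gtrsim(R^2\sigma)^{1/3}$ for $\sigma\le R$ and large $M$, rather than $\sqrt{R\sigma}$. Take $k\approx(R/t)^2$ points at distance at least $4t$ from each other and from the diagonal, and move each to the right by $0$ or $t$. This gives $2^k$ diagrams at mutual distance $t$. If the error is below $t/2$ with probability $1/2$ on each, (P5) forces $2^{k-1}\le e^{\ep\lceil t/\Delta\rceil}$, and the claim follows.
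\end{remark}

\section{A Gaussian Mechanism for Persistence Diagrams}\label{sec:mech}

We first describe a routine on the unit grid. We then choose the unit of length privately.

\subsection{Generating Private Diagrams by Gaussian Flows}\label{sec:routine}

Let $V=\{v\in\mathbb Z^2:\pers(v)\ge5\}$. An \emph{edge} is a horizontal or vertical unit segment of the grid with an endpoint in $V$, and $B(e,r)$ is the square around its midpoint. A \emph{flow} assigns a real number to each edge, oriented rightward or upward, and $\dv$ denotes the net inflow at a vertex. A measure $\rho$ is spread onto the grid by
\[
\Psi\rho(v)=\int(1-|p_1-v_1|)_+(1-|p_2-v_2|)_+\,d\rho(p),\qquad v\in\mathbb Z^2 .
\]
Thus $\Psi\rho\sim_1\rho$. Let $\mathcal C=\{0,1,2,4,\dots,2^{\lceil\log_2M\rceil}\}$.

An \emph{input} to the routine is a finitely supported measure $\rho$ together with loss functions $u_e:\mathcal C\to[0,\frac12]$. Each $u_e$ must take the value $0$ and satisfy
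\begin{equation}\label{eq:valid}
u_e(c)<\tfrac12\quad\Longrightarrow\quad\rho(B(e,2))\le c\le2\rho(B(e,3)).
\end{equation}
An edge is \emph{active} if $\rho(B(e,3))>0$. The routine has a public parameter $K\ge1$, and we put $L=\log(K|\mathcal C|/\delta_0)$.

\begin{enumerate}
\item \emph{Capacities.} Independently for each edge, draw $c_e$ from $\{c:u_e(c)<\frac12\}$ with probability proportional to $e^{-2Lu_e(c)}$. By \eqref{eq:valid}, inactive edges get $c_e=0$.
\item \emph{Noise.} With independent standard Gaussians $Z_e$, set
\[
Y=\Psi\rho+\dv\xi\ \text{ on }V,\qquad \xi_e=\frac{c_eZ_e}{1200\sqrt L}.
\]
\item \emph{Fitting.} By linear programming, find a finitely supported measure $\nu$ on $\mathbb Z^2$ and a flow $\zeta$ such that
\begin{equation}\label{eq:cons}
\nu+\dv\zeta=Y\ \text{ on }V,\qquad|\zeta_e|\le c_e/600,\qquad c_e\le2\nu(B(e,4))\quad\text{for all }e .
\end{equation}
We call such a $\nu$ \emph{consistent}. If there is none, return the empty diagram.
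\item \emph{Rounding.} Return the diagram given by Lemma~\ref{lem:round} below, with $r=15$.
\end{enumerate}

The following lemma is the reason the routine works. It needs no relation between the capacities of neighboring edges.

\begin{lemma}\label{lem:key}
Any two consistent measures satisfy $\nu\sim_{13}\nu'$.
\end{lemma}

\begin{lemma}\label{lem:round}
From $r>0$ and a finitely supported measure $\nu$, one can compute in polynomial time a diagram $Q$ such that $\db(P,Q)\le15r$ for every diagram $P$ with $P\sim_r\nu$.
\end{lemma}

\subsection{Analysis of the Mechanism}

\begin{proposition}\label{prop:core}
\emph{(a)} Suppose that at most $K$ edges are active and that $\rho\sim_1P$ for a diagram $P$. With probability at least $1-\delta_0$, the output is within bottleneck distance $225$ of $P$.

\emph{(b)} Let $\gamma=10^{-4}\ep/(\sqrt KL^{3/2})$. The outputs on two inputs $(\rho,u)$ and $(\rho',u')$ are $(2\ep/3,5\delta_0)$-close if the following hold:
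\begin{enumerate}
\item[(i)] at most $K$ edges are active for $\rho$ or $\rho'$;
\item[(ii)] $|u_e-u'_e|\le\gamma$ for all $e$;
\item[(iii)] for all capacities that Step 1 can produce on either input, $\Psi\rho'-\Psi\rho=\dv\phi$ on $V$ for some flow with $|\phi_e|\le\gamma c_e$.
\end{enumerate}
\end{proposition}

We can now define the mechanism. On a diagram $P$, it draws a Laplace variable $Z$ of scale $3\sigma$ and sets
\begin{equation}\label{eq:scale}
A=\max\big\{\sigma,\ \alpha_\sigma(P)+2\Delta+3\sigma\log(1/\delta_0)+Z\big\},\qquad K=400(A/\sigma)^2,\qquad a=\Delta/\gamma .
\end{equation}
It takes $a$ as the unit of length and runs the routine with $\rho=P$ and
\begin{equation}\label{eq:loss}
u_e(c)=\inf\Big(\{\tfrac12\}\cup\big\{t\in[0,\tfrac12]:\ [P(B(e,\tfrac52-t))]\le c\le[P(B(e,\tfrac52+t))]\big\}\Big).
\end{equation}
Here $[x]$ is the least element of $\mathcal C$ that is at least $x$, so $x\le[x]\le2x$ for integers $0\le x\le M$. These losses satisfy \eqref{eq:valid} and vanish at $c=[P(B(e,\frac52))]$.

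\begin{theorem}[Main theorem]\label{thm:main}
This mechanism $\M$ is private at sensitivity $\Delta$. For every $P\in\Pers_M$, with probability at least $1-\delta$,
\[
\db(\M(P),P)\lesssim\alpha_\sigma(P)\,\log^{5/2}\Big(\frac{\alpha_\sigma(P)}{\sigma}\cdot\frac{\log M}{\delta}\Big).
\]
It uses a number of real operations polynomial in $|P|$, and one linear program with $O(|P|)$ variables and constraints.
\end{theorem}

Theorems~\ref{thm:lower} and~\ref{thm:main} together show that $\alpha_\sigma(P)$ is the local minimax error at every $P$, up to the logarithmic factor. The mechanism needs neither a bound on the coordinates nor the number of significant features. The bound $M$ may be exponentially large, and we use this in the next section.

\section{Private Diagrams of the DTM and of \v{C}ech Complexes}\label{sec:app}

\subsection{The Dimension-Free Rate for the $L^1$-DTM}

The DTM was introduced by Chazal et al.\ (2011). For $D\in\BB^n$ and $0<m<1$, let $f_D(x)$ be the average distance from $x$ to its $\lceil mn\rceil$ nearest data points, and let $\mathcal P_q(D)$ be its diagram in degree $q$. Replacing a point changes $f_D$ by at most $\Delta=2/(mn)$, so $\mathcal P_q$ has sensitivity at most $\Delta$ (Kang et al., 2023).

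\begin{theorem}\label{thm:dtm}
\emph{(a)} Let $mn\ep\ge1$. For every $d$, every norm on $\mathbb R^d$ and every $q$, the mechanism of Theorem~\ref{thm:main} is $(\ep,\delta)$-DP on $\BB^n$ when applied to $\mathcal P_q(D)$. For every $D$, with probability at least $1-\delta$, its error is
\[
\lesssim(mn\ep)^{-1/2}\log^{5/2}\big(n(q+1)/\delta\big).
\]
\emph{(b)} Let the norm be Euclidean, $m\le1/3$ and $d\ge\max\{2+\log_2n,\,4/m\}$, and let $mn\ep$ exceed a suitable absolute constant. For every $(\ep,\delta)$-DP mechanism $\M$ on $\BB^n$ there is a data set $D$ on which, with probability at least $1/20$,
\[
\db(\M(D),\mathcal P_0(D))\gtrsim(mn\ep)^{-1/2}\log^{-8}(mn\ep).
\]
\end{theorem}

To prove (b), we build a DTM with a double well at each vertex of a hypercube. A random tilt separates the corresponding bars in the diagram, and their birth times then reveal Fourier coefficients that encode individual records.

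The sampling error is also dimension-free. For a probability measure $\mu$ on $\BB$, let $f_\mu(x)$ be the average over $(0,m)$ of the quantile function of $|x-X|$, where $X\sim\mu$. Let $\mathcal P_q(\mu)$ be its diagram.

\begin{proposition}\label{prop:sample}
If $D$ consists of $n\ge2$ independent draws from $\mu$, then
\[
\mathbb E\,\db(\mathcal P_q(D),\mathcal P_q(\mu))\lesssim m^{-1}\sqrt{\log n/n}.
\]
\end{proposition}

Root-$n$ rates for the DTM in fixed dimension go back to Chazal et al.\ (2016b, 2018). For fixed $m$, Theorem~\ref{thm:dtm}(a) and Proposition~\ref{prop:sample} give a private estimator of $\mathcal P_q(\mu)$ with error $\tilde O((n\ep)^{-1/2})$ in probability, uniformly in $d$ and $\mu$.

\subsection{Aggregation and \v{C}ech Complexes}

When the sensitivity is large, we can split the sample, compute a diagram on each part, and aggregate. The relation $\sim_r$ is preserved by averaging, so the routine of Section~\ref{sec:routine} applies to an average of diagrams.

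\begin{theorem}\label{thm:agg}
Let $r>0$, $k\ge1$ and $T\ge C\ep^{-1}\sqrt k\,\log^{3/2}(k\delta^{-1}\log M)$, where $C$ is a large absolute constant. There is an $(\ep,\delta)$-DP mechanism on lists $(P_1,\dots,P_T)\in\Pers_M^T$ with the following property. If at least $0.9T$ entries are within distance $r$ of a diagram $P$ with $N_P(r)\le k$, then with probability at least $1-\delta$ the output is within $O(r)$ of $P$. Here $P$ may have infinitely many points near the diagonal.
\end{theorem}

The \v{C}ech diagram of a compact set is the diagram of its distance function. Call $\mu$ \emph{$(\kappa,b)$-standard} if every closed ball of radius $t$ centered on its support has mass at least $\min\{1,\kappa t^b\}$. Without privacy, the diagram of the support can be estimated at the rate $n^{-1/b}$ up to logarithms, and no faster (Chazal et al., 2015).

\begin{corollary}\label{cor:cech}
Fix $\kappa$, $b$ and $q$. From $n$ independent draws of a $(\kappa,b)$-standard measure on $\BB$, the degree-$q$ \v{C}ech diagram of its support can be estimated under $(\ep,\delta)$-DP with error $\tilde O((n\ep)^{-1/(b+1)})$, with probability at least $1-2\delta$. If that diagram is known to have at most $k$ distinct points, the error is $\tilde O((\sqrt k/(n\ep))^{1/b})$. Neither bound depends on $d$. For $q=0$ and fixed $k\ge2$, the second rate is optimal up to logarithms.
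\end{corollary}

Privacy here holds for all data sets. The assumption on the measure is used only for accuracy.

\section{Discussion}\label{sec:disc}

A sensitivity bound is enough to release a persistence diagram with near-optimal accuracy, and the ambient dimension need not enter the error. Our results have three limitations.

First, the constants are large and the logarithmic factors are not matched. We have not run experiments. A practical version would need a sharper calibration and a finite-precision implementation.

Second, Theorem~\ref{thm:lower} concerns mechanisms that rely on the sensitivity alone. A particular statistic may have more structure to exploit. Theorem~\ref{thm:dtm}(b) rules this out for the DTM in the high-dimensional worst case, in degree zero.

Third, the mechanism needs $\delta>0$. Remark~\ref{rem:pure} shows that this is necessary in general. Whether the Euclidean DTM admits the dimension-free rate $(n\ep)^{-1/2}$ under pure DP remains open.

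\section*{References}
\begingroup\small\parindent0pt\parskip2pt
H.~Ashtiani and C.~Liaw (2022). Private and polynomial time algorithms for learning Gaussians and beyond. \emph{COLT}.

H.~Asi and J.~Duchi (2020). Near instance-optimality in differential privacy. arXiv:2005.10630.

U.~Bauer, M.~Kerber, F.~Roll and A.~Rolle (2023). A unified view on the functorial nerve theorem and its variations. \emph{Expo.\ Math.} 41.

M.~Boedihardjo, T.~Strohmer and R.~Vershynin (2022). Private measures, random walks, and synthetic data. arXiv:2204.09167.

M.~Boedihardjo, T.~Strohmer and R.~Vershynin (2024). Metric geometry of the privacy-utility tradeoff. arXiv:2405.00329.

F.~Chazal, D.~Cohen-Steiner and Q.~M\'erigot (2011). Geometric inference for probability measures. \emph{Found.\ Comput.\ Math.} 11.

F.~Chazal, M.~Glisse, C.~Labru\`ere and B.~Michel (2015). Convergence rates for persistence diagram estimation in topological data analysis. \emph{JMLR} 16.

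F.~Chazal, V.~de Silva, M.~Glisse and S.~Oudot (2016a). \emph{The Structure and Stability of Persistence Modules}. Springer.

F.~Chazal, P.~Massart and B.~Michel (2016b). Rates of convergence for robust geometric inference. \emph{Electron.\ J.\ Stat.} 10.

F.~Chazal, B.~Fasy, F.~Lecci, B.~Michel, A.~Rinaldo and L.~Wasserman (2018). Robust topological inference: distance to a measure and kernel distance. \emph{JMLR} 18.

D.~Cohen-Steiner, H.~Edelsbrunner and J.~Harer (2007). Stability of persistence diagrams. \emph{Discrete Comput.\ Geom.} 37.

I.~Dinur and K.~Nissim (2003). Revealing information while preserving privacy. \emph{PODS}.

C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith (2006). Calibrating noise to sensitivity in private data analysis. \emph{TCC}.

C.~Dwork and A.~Roth (2014). \emph{The Algorithmic Foundations of Differential Privacy}. Now Publishers.

C.~Dwork and S.~Yekhanin (2008). New efficient attacks on statistical disclosure control mechanisms. \emph{CRYPTO}.

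Y.~He (2026). Intrinsic-dimensional Wasserstein guarantees for private synthetic measures. arXiv:2609.17624.

Y.~He, R.~Vershynin and Y.~Zhu (2023). Algorithmically effective differentially private synthetic data. arXiv:2302.05552.

T.~Kang, S.~Kim, J.~Sohn and J.~Awan (2023). Differentially private topological data analysis. arXiv:2305.03609.

M.~Ledoux and M.~Talagrand (1991). \emph{Probability in Banach Spaces}. Springer.

A.~Levine and S.~Feizi (2020). Wasserstein smoothing: certified robustness against Wasserstein adversarial attacks. \emph{AISTATS}.

F.~McSherry and K.~Talwar (2007). Mechanism design via differential privacy. \emph{FOCS}.

K.~Nissim, S.~Raskhodnikova and A.~Smith (2007). Smooth sensitivity and sampling in private data analysis. \emph{STOC}.

E.~Tsfadia, E.~Cohen, H.~Kaplan, Y.~Mansour and U.~Stemmer (2022). FriendlyCore: practical differentially private aggregation. \emph{ICML}.
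\par\endgroup

\appendix
\section{Proofs of the Main Results}

\subsection{Proofs of the Results in Section~\ref{sec:price}}

\begin{proof}[Proof of Lemma~\ref{lem:N}]
(a) A finite union of intervals of length $2t$ has length $2t+\sum_i\min\{g_i,2t\}$, where the $g_i$ are the gaps between consecutive centers. Multiplying $t$ by $\lambda\ge1$ therefore multiplies the length by at most $\lambda$. Apply this to horizontal and then to vertical slices. It follows that dilating equal squares by $\lambda$ about their centers multiplies the area of their union by at most $\lambda^2$. Hence $N_P$ is nonincreasing.

Each point of $P'$ with $\pers>t+s$ is within $s$ of a point of $P$ with $\pers>t$. So the union defining $N_{P'}(t+s)$ has area at most $4(t+2s)^2N_P(t)$, which is the first inequality. If $\sigma\sqrt{N_P(t)}\le t$, then $\sigma\sqrt{N_{P'}(t+s)}\le t(t+2s)/(t+s)\le t+s$. The second inequality follows by symmetry.

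(b) The $k$ squares of radius $t$ have disjoint interiors, and those of radius $3t$ cover the union.

(c) In the first case $N_P(t)\le k$. In the second, $N_P(t)=0$ for $t\ge R/2$, and otherwise the area is at most $(R+2t)^2\le4R^2$.
\end{proof}

\begin{lemma}\label{lem:rec}
Let a mechanism have $(\ep,\delta)$-close outputs on adjacent inputs. Consider inputs indexed by $\theta\in\{\pm1\}^k$, such that flipping one bit is achieved by at most $2/\ep$ adjacent steps. If $\theta$ is uniform, any guess of $\theta_i$ from the output is wrong with probability at least $1/10$.
\end{lemma}

\begin{proof}
Fix the other bits. By (P5), the two output laws are $(2,\delta')$-close with $\delta'\le2e^2/100<0.15$. The two error probabilities satisfy $1-p_\pm\le e^2p_\mp+\delta'$. Their average is thus at least $0.85/(1+e^2)>1/10$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $\alpha=\alpha_\sigma(P)$. Moving all points by at most $\sigma/2$ takes at most $\lceil1/(2\ep)\rceil\le2/\ep$ steps of size $\Delta$.

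Suppose first that $\alpha=\sigma$. Compare $P$ with the diagram whose death times are all larger by $\sigma/2$, or with $\{(0,\sigma/2)\}$ if $P$ is empty. The largest values of $\pers$ differ by $\sigma/4$, so the two diagrams are at least $\sigma/4$ apart. Lemma~\ref{lem:rec} with one bit gives the claim.

Now let $\alpha>\sigma$. For $\max\{\sigma,\alpha/2\}\le t<\alpha$ we have $N_P(\alpha/2)\ge N_P(t)>(t/\sigma)^2$. By Lemma~\ref{lem:N}(b), $P$ has points $z_1,\dots,z_k$ with $\pers>\alpha/2$ and pairwise distances at least $\alpha$, where $k\ge(\alpha/\sigma)^2/18$ is a power of two. Let $H$ be an orthogonal matrix with entries $\pm k^{-1/2}$. For $\theta\in\{\pm1\}^k$, let $X=H\theta$ and let $\bar X_i$ be $X_i$ clipped to $[-10,10]$.

Define $P_\theta$ by moving all points of $P$ in $B(z_i,\alpha/3)$ to $z_i+(\alpha\bar X_i/100,0)$, for each $i$. Then $\db(P,P_\theta)\le\alpha/3+\alpha/10<\alpha/2$. Flipping a bit moves points by at most $\alpha/(50\sqrt k)\le\sigma/2$, so Lemma~\ref{lem:rec} applies.

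Given an output, choose one of its points in $B(z_i,\alpha/5)$, and let $\hat X_i$ be $100/\alpha$ times its horizontal offset from $z_i$. If the error is below $\alpha/1000$, such a point exists and is matched to a point moved from $B(z_i,\alpha/3)$. In that case $|\hat X_i-\bar X_i|\le1/10$. Guess $\hat\theta=\sgn(H^\top\hat X)$. On this event the fraction of wrong bits is at most
\[
\frac1k\|\hat X-X\|_2^2\le\frac2{100}+\frac2k\sum_i(|X_i|-10)_+^2 .
\]
Since $(|x|-10)_+\le x^2/40$ and $\mathbb EX_i^4\le3$, the right side has mean below $1/40$. By Lemma~\ref{lem:rec}, the error is at least $\alpha/1000$ with probability at least $1/10-1/40$ on average over $\theta$, and hence for some $\theta$.
\end{proof}

\subsection{Proofs of the Results in Section~\ref{sec:mech}}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
It suffices to consider finite $S\subset\mathbb Z^2\cap\{\pers>13\}$. Put $S_j=S^j\cap\mathbb Z^2$, $x_j=\nu(S_j)$ and $y_j=\nu'(S_j)$. Let $j\in\{4,8\}$, so that $S_j\subset V$, and let $\partial S_j$ be the set of edges with exactly one endpoint in $S_j$. Summing the equation in \eqref{eq:cons} over $S_j$ cancels the interior edges. Hence
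\[
|x_j-y_j|\le\frac2{600}\sum_{e\in\partial S_j}c_e .
\]
The endpoints of $e\in\partial S_j$ are at distances $j$ and $j+1$ from $S$. A grid point in $B(e,4)$ is within $4$ of both, so it lies in $S_{j+4}\setminus S_{j-4}$. Each grid point lies in $B(e,4)$ for at most $144$ edges. By the last condition in \eqref{eq:cons}, the sum of capacities is therefore at most $288(x_{j+4}-x_{j-4})$, and also at most $288(y_{j+4}-y_{j-4})$. Using the first bound for $j=4$ and the second for $j=8$ gives
\[
x_4-y_4\le x_8-x_0,\qquad x_8-y_8\le y_{12}-y_4 .
\]
Their sum is $x_0+x_4\le y_8+y_{12}$. By monotonicity $x_0\le y_{12}$, that is, $\nu(S)\le\nu'(S^{12})$. The other inequality is symmetric.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Among the atoms of $\nu$ with $\pers>2r$, choose a maximal set $Z$ with pairwise distances greater than $4r$. Move each atom within $4r$ of $Z$ to a nearest point of $Z$. Delete the others, which have $\pers\le2r$. Call the result $\nu_1$, so that $\nu_1\sim_{4r}\nu$.

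Join points of $Z$ at distance at most $10r$. In each component take a spanning tree, rooted at a point of least $\pers$. Let $w_z$ be the $\nu_1$-mass of the subtree at $z$, and define
\[
Q(z)=\lfloor w_z\rfloor-\sum_{z'\text{ child of }z}\lfloor w_{z'}\rfloor .
\]
These are nonnegative integers. Thus $Q$ is a diagram, and it arises from $\nu_1$ when each vertex sends the fractional part of $w_z$ to its parent and each root discards that amount.

Suppose that $P\sim_r\nu$, so $P\sim_{5r}\nu_1$. For $z\in Z$ we have $P(B(z,r))\ge\nu(z)>0$. So some $p\in P$ lies within $r$ of $z$, and $\pers(p)>r$. Then $\nu(B(z,2r))\ge\nu(B(p,r))\ge1$, which gives $\nu_1(z)\ge1$. Each vertex can therefore pay what it sends out of its original mass, and no mass moves farther than $10r$.

If the root of a component $U$ has $\pers>10r$, then
\[
\nu_1(U)\le P(U^{5r})\le\nu_1(U^{10r})=\nu_1(U).
\]
So $\nu_1(U)$ is an integer, and this root discards nothing. Hence $Q\sim_{10r}\nu_1$ and $Q\sim_{15r}P$.
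\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
(a) Except with probability $2Ke^{-2L}\le\delta_0$, all active edges have $|Z_e|\le2\sqrt L$. Then $\Psi\rho$ is consistent with $\zeta=\xi$, because $c_e\le2\rho(B(e,3))\le2\Psi\rho(B(e,4))$. By Lemma~\ref{lem:key}, the fitted measure satisfies $\nu\sim_{13}\Psi\rho\sim_1\rho\sim_1P$. Lemma~\ref{lem:round} gives error at most $15\cdot15$.

(b) Steps 3 and 4 use only $(c,Y)$. Outside the at most $K$ edges in (i), the capacities vanish on both inputs. Suppose first that, on those $K$ edges, Step 1 sampled from all of $\mathcal C$. By (ii) and (P1), each draw would be $(4L\gamma,0)$-close on the two inputs, where $4L\gamma=4\cdot10^{-4}\ep/\sqrt{KL}$. By (P3), the joint laws would be $(\ep/3,\delta_0)$-close.

Since $u_e$ takes the value $0$, the values with $u_e=\frac12$ have probability at most $|\mathcal C|e^{-L}=\delta_0/K$. Excluding them changes each joint law by at most $\delta_0$ in total variation. This adds at most $(1+e^{1/3})\delta_0$ to the second parameter. So the actual laws of $c$ are $(\ep/3,4\delta_0)$-close.

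Now fix $c$. By (iii), the vector $Y$ on the second input is $\Psi\rho+\dv(\xi+\phi)$. This amounts to shifting $(Z_e)_{c_e>0}$ by a vector of norm at most $1200\gamma\sqrt{KL}=0.12\,\ep/L$. By (P2), the two laws of $Y$ are $(\ep/3,\delta_0)$-close. Conclude by (P4).
\end{proof}

The next lemma verifies the hypotheses of Proposition~\ref{prop:core} in both of its applications.

\begin{lemma}\label{lem:flow}
Let $P,P'$ be diagrams with $\db(P,P')\le t\le1$.
\begin{enumerate}
\item[(a)] $P(B(e,r))\le P'(B(e,r+t))$ for every edge $e$ and every $r\le3$.
\item[(b)] At most $200N_P(1/2)$ edges satisfy $P(B(e,7/2))>0$.
\item[(c)] $\Psi P'-\Psi P=\dv\phi$ on $V$ for a flow with $|\phi_e|\le t\,P(B(e,2))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Midpoints of edges have $\pers\ge19/4$, so all points of $B(e,7/2)$ have $\pers>1$. This gives (a). For (b), take the subset in Lemma~\ref{lem:N}(b) at resolution $1/2$. Each edge in question has its midpoint within $9/2$ of that subset, and a square of radius $9/2$ contains at most $200$ midpoints.

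For (c), take an optimal matching. Unmatched points have $\pers\le1$ and contribute nothing on $V$. Move each matched point $p$ to its partner $p'$, first horizontally and then vertically. The horizontal move changes $\Psi\delta_p$ by the divergence of the following flow. On the segment from $(i,j)$ to $(i+1,j)$, it equals $(1-|p_2-j|)_+$ times the signed length of the part of the path from $p_1$ to $p'_1$ that lies in $[i,i+1]$. The vertical move is analogous and uses vertical segments. Each segment carries at most $t$, and only if its midpoint is within $1+t\le2$ of $p$. Sum over $p$ and drop the segments with no endpoint in $V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\db(P,P')\le\Delta$. By Lemma~\ref{lem:N}(a) and (P1), the two laws of $A$ in \eqref{eq:scale} are $(\ep/3,0)$-close. On input $P$, with probability $1-\delta_0$ we have $|Z|\le3\sigma\log(1/\delta_0)$, and then
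\[
\max\{\alpha_\sigma(P),\alpha_\sigma(P')\}<A\lesssim\alpha_\sigma(P)\log(1/\delta).
\]
Fix such an $A$. Since $a=2\cdot10^5AL^{3/2}\ge2A$, we have $N_P(a/2)\le N_P(A)\le(A/\sigma)^2$, and likewise for $P'$.

In the new unit of length, $\db(P,P')\le\gamma$. Lemma~\ref{lem:flow}(b) gives condition (i) of Proposition~\ref{prop:core}. By Lemma~\ref{lem:flow}(a), if $t$ satisfies the inequalities in \eqref{eq:loss} for one diagram and $t+\gamma\le\frac12$, then $t+\gamma$ satisfies them for the other. This gives (ii). Lemma~\ref{lem:flow}(c) and \eqref{eq:valid} give (iii). By (P4), the outputs are $(\ep,6\delta_0)$-close, as required.

By Proposition~\ref{prop:core}(a), the error is at most $225a\lesssim AL^{3/2}$ except with total probability $2\delta_0$. Both $L$ and $\log(1/\delta)$ are at most a constant times the logarithm in the statement, which proves the bound.

The area in $N_P(t)$ is piecewise quadratic with $O(|P|^2)$ pieces, so $\alpha_\sigma(P)$ is found by solving polynomially many quartic equations. Only $O(|P|)$ edges are active, and only capacities up to $2|P|$ can be drawn. In Step 3, $\nu$ may be restricted to the squares $B(e,4)$ with $c_e>0$, because $Y$ and $\dv\zeta$ vanish outside them by \eqref{eq:valid} and \eqref{eq:cons}.
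\end{proof}

\subsection{Proofs of the Results in Section~\ref{sec:app}}

\begin{proof}[Proof of Theorem~\ref{thm:dtm}(a)]
The function $f_D$ is a minimum of at most $2^n$ coercive convex functions, each at most $1$ at the origin. By the nerve theorem, $\mathcal P_q(D)$ has at most $M=3\cdot2^{n(q+1)}$ points and lies in $[0,4]^2$. Apply Theorem~\ref{thm:main} and Lemma~\ref{lem:N}(c) with $\sigma=2/(mn\ep)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dtm}(b)]
Put $k=\lceil mn\rceil$, $g=\lfloor1/\ep\rfloor$ and $\omega=g/(2k)\approx1/(mn\ep)$. Let $J$ be the largest integer with $2^JJ^9\le1/\omega$, so $J\le\log_2n$. In this proof,
\[
K=2^J,\qquad\lambda=J^{-5},\qquad\eta=J^{-8}K^{-1/2},\qquad\alpha=\omega\sqrt K\,J^{-3}\approx\sqrt\omega\,J^{-15/2}.
\]
All $o(1)$ terms refer to $J\to\infty$; note that $\alpha+\omega=o(\eta)$. We construct data in the ball of radius $10$ on which the error exceeds $\alpha$. Rescaling then proves the claim.

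\smallskip
\emph{Step 1: antipodal data.} For $a\ne0$ write $\hat a=a/|a|$ and
\[
\varphi_a(x)=\min_\pm|x\pm\hat a|=\sqrt{1+|x|^2-2|\langle x,\hat a\rangle|}.
\]
Our data sets consist of $k$ pairs $\pm\hat a_i$ and $n-2k$ further points. The latter are spread evenly over $\lceil4/m\rceil$ orthogonal vectors of length $10$, with at most $k/2$ on each.

If $|x|>3$, at least half of any $k$ data points are farther than $2$ from $x$, so $f_D(x)>1$. If $|x|\le3$, the nearer member of each pair is within $\sqrt{1+|x|^2}$ of $x$, and no other point is nearer than that. So there $f_D$ equals $F=k^{-1}\sum_i\varphi_{a_i}$.

All directions will lie in the span of orthonormal vectors $e_0,e_1,\dots,e_J,e_*$. Projection onto this span deformation retracts the sublevel sets of $F$. We only use bars that die before level $1$, so we work in the ball of radius $3$ in this span.

Let $\ell$ be an odd integer nearest to $J/2$, and let $\mathcal S$ be the family of $\ell$-subsets of $\{1,\dots,J\}$. Thus $|\mathcal S|\approx K/\sqrt J$. The directions used are the basis vectors and
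\[
2e_*\pm e_j,\qquad2e_*\pm e_j\pm8e_0\quad(1\le j\le J),\qquad a_S^\pm=\sum_{j\in S}e_j\pm\tfrac12e_*\quad(S\in\mathcal S).
\]

\smallskip
\emph{Step 2: a hypercube of double wells.} Let $w=1/(J+3/2)$, $w_0=w/2$, and $w_j=w$ for all other indices. Put $F_0=\sum_jw_j\varphi_{e_j}$. Then
\[
F_0(x)\ge\sqrt{1+|x|^2}-2\sqrt w\,|x|\big/\sqrt{1+|x|^2},
\]
so $F_0(x)\le1$ implies $|x|\le4\sqrt w$.

For $z\in\{\pm1\}^J$ set $z_0=z_*=1$. Let $O_z=\{x:z_jx_j\ge0\text{ for all }j\}$ and $O'_z=O_z\cap\{x_0=0\}$. On $O_z$, $F_0$ equals the convex function $\sum_jw_jr_j$, where $r_j=|x-z_je_j|$. This function is at least $F_0$ everywhere and equals $1$ at the origin. So its minimizers, over the whole space and over $\{x_0=0\}$, satisfy $|x|\le4\sqrt w$.

On that ball $r_j=1+o(1)$, and the Hessian is $I+o(1)$ in operator norm. The $j$th partial derivative vanishes when $x_j=z_j(w_j/r_j)/\sum_i(w_i/r_i)$. By symmetry, the minimizers of $F_0$ on $O_z$ and $O'_z$ are therefore
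\[
p_z^0=t_0e_0+t\sum_{j\ne0}z_je_j,\qquad s_z^0=t'\sum_{j\ne0}z_je_j,\qquad\text{with }2t_0,\,t,\,t'=(1+o(1))w .
\]
Let $b^0=F_0(p^0_z)$ and $d^0=F_0(s^0_z)$. The Hessian estimate gives $1-b^0\approx w$ and $d^0-b^0=(\frac18+o(1))w^2$. It also gives $F_0\ge b^0+(\frac12-o(1))w^2$ on each hyperplane $x_j=0$ with $j\ne0$.

Call $F$ \emph{admissible} if it is even in $x_0$ and $F-F_0=\sum_a\beta_a\varphi_a$ over the listed directions, with $\sum_a|\beta_a|=O(\lambda)$. Then $F-F_0$ has sup norm and Lipschitz constant $O(\lambda)$. Let $b_z$ and $d_z$ be the minima of $F$ on $O_z$ and $O'_z$, attained at $p_z$ and $s_z$. By strong convexity of $F_0$, these points are within $O(\sqrt\lambda)$ of $p^0_z$ and $s^0_z$. We need two facts.

\smallskip
(A) \emph{The bars of $F$ in degree $0$ with length above $w^2/100$ and death below $b^0+w^2/4$ are exactly the $(b_z,d_z)$, each twice.}

Below that level, the sublevel sets avoid the hyperplanes $x_j=0$, $j\ne0$. They thus split among the $2^{J+1}$ regions cut out by these hyperplanes, which are paired by $x\mapsto-x$. On the region containing $O_z$, the only finite bar of $F_0$ is $(b^0,d^0)$. By stability, $F$ has exactly one long finite bar there.

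The point $p_z$ and its mirror image in $x_0=0$ are both global minima of $F$ on this region. They are disconnected below level $d_z$, since any path between them meets $O'_z$. For $0\le\tau\le1$, convexity of $F_0$ on $O_z$ gives
\[
F\big(s_z+\tau(p_z-s_z)\big)\le F(s_z)-\tau\big(F_0(s_z)-F_0(p_z)-O(\lambda)\big)\le d_z .
\]
So they merge exactly at level $d_z$, which proves (A).

\smallskip
(B) \emph{If $F$ and $F+G$ are admissible, adding $G$ changes $b_z$ by $G(p_z)$, up to an error of at most $|\nabla G(p_z)|^2$. The same holds for $d_z$ and $s_z$, with the gradient taken within $\{x_0=0\}$.}

At $p^0_z$ and $s_z^0$, every listed direction satisfies $|\langle x,\hat a\rangle|\gtrsim J^{-3/2}$, except $e_0$ at $s^0_z$. Hence all $\varphi_a$ are smooth with bounded Hessians within distance $J^{-2}$ of these points, in $O_z$ and $O'_z$ respectively. These neighborhoods contain the minimizers in their relative interiors, and $F+G$ is $\frac12$-strongly convex on them. Its gradient at the minimizer of $F$ is that of $G$, which proves (B).

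\smallskip
\emph{Step 3: the data sets.} Let $\lambda'$ be $J^{-6}$ rounded down to a multiple of $1/k$. Give weight $\lambda'$ to each of the $6J$ directions $2e_*\pm e_j$ and $2e_*\pm e_j\pm8e_0$, and add $\sum_j(u_jU_j+v_jV_j)$, where
\[
U_j=\varphi_{2e_*-e_j}-\varphi_{2e_*+e_j},\qquad V_j=\sum_\pm\big(\varphi_{2e_*-e_j\pm8e_0}-\varphi_{2e_*+e_j\pm8e_0}\big).
\]
The numbers $u_j,v_j\in[-\lambda',\lambda']\cap k^{-1}\mathbb Z$ are chosen in Step 4.

For $\theta\in\{\pm1\}^{\mathcal S}$, place $g$ pairs in direction $a_S^-$ if $\theta_S=1$ and in direction $a_S^+$ otherwise. Distribute the remaining pairs over the basis directions, in proportion to the $w_j$ up to rounding and independently of $\theta$. This defines a data set $D_\theta$ with the admissible function
\[
F_\theta=\bar F+\omega\sum_S\theta_S\psi_S,\qquad\psi_S=\varphi_{a_S^-}-\varphi_{a_S^+}.
\]
The average $\bar F$ over $\theta$ is also admissible. From now on $b_z,d_z,p_z,s_z$ refer to $\bar F$. Flipping a bit of $\theta$ replaces $2g\le2/\ep$ data points.

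\smallskip
\emph{Step 4: separating the bars.} For $|x|=o(1)$ we have $\varphi_a(x)=\sqrt{1+|x|^2}-(1+o(1))|\langle x,\hat a\rangle|$. Within $O(\sqrt\lambda)$ of $p^0_z$ and of $s_z^0$, the pair $(U_j,V_j)$ therefore equals
\[
wz_j\big(\tfrac2{\sqrt5},\,0\big)+o(w)\qquad\text{and}\qquad wz_j\big(\tfrac2{\sqrt5},\,\tfrac4{\sqrt{69}}\big)+o(w),
\]
respectively. The change in a minimum lies between the changes in the function at the old and new minimizers. Suppose that $z_j\ne z'_j$. As the two displayed vectors are linearly independent, changing $(u_j,v_j)$ by a vector $y$ changes $(b_z-b_{z'},d_z-d_{z'})$ by a vector of length $\gtrsim w|y|$.

Choose all $u_j,v_j$ independently and uniformly, and note that $\eta/w\gtrsim1/k$. Then $(b_z,d_z)$ and $(b_{z'},d_{z'})$ are within $\eta$ of each other with probability $\lesssim(\eta/(w\lambda'))^2\lesssim J^{-2}/K$. Call $z$ \emph{isolated} if this happens for no $z'\ne z$. Fix $u,v$ for which the fraction of non-isolated $z$ is $O(J^{-2})$.

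\smallskip
\emph{Step 5: reconstruction.} Let $z_S=\sum_{j\in S}z_j$, which is odd, and let $c=t/|a_S^\pm|\approx J^{-3/2}$. At $p_z^0$,
\[
\varphi_{a_S^-}^2-\varphi_{a_S^+}^2=2c\sgn(z_S),\qquad\varphi_{a_S^\pm}=1+O\big(J^{-1}+J^{-3/2}|z_S|\big).
\]
Since $|p_z-p^0_z|=O(J^{-5/2})$, it follows that $\psi_S(p_z)=c(\sgn(z_S)+E_{S,z})$. Here $E_{S,z}$ does not depend on $\theta$, and its mean square over $z$ is $O(J^{-2})$.

Let $\theta$ be uniform. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ the function $\sum_S\theta_S\psi_S$ and its partial derivatives are $O(\sqrt{KJ})$ at all $2K$ points $p_z,s_z$. By (B), each bar of $F_\theta$ described in (A) is then within $o(\eta)$ of the corresponding $(b_z,d_z)$. Its birth time is $b_z+\omega\sum_S\theta_S\psi_S(p_z)+O(\omega)$. Let $\mathcal G$ be the event that this holds and that $\M(D_\theta)$ has error at most $\alpha$.

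For isolated $z$, choose an output point within $\eta/2$ of $(b_z,d_z)$. Let $\hat h(z)$ be its birth time minus $b_z$, divided by $c\omega$. Set $\hat h(z)=0$ if there is no such point or $z$ is not isolated. On $\mathcal G$ the point exists for isolated $z$, and by (A) it is matched to a bar indexed by $z$. With $h(z)=\sum_S\theta_S\sgn(z_S)$, we obtain
\[
\hat h(z)-h(z)=\sum_S\theta_SE_{S,z}+O\big(\sqrt K\,J^{-3/2}\big).
\]
For non-isolated $z$, the difference is $-h(z)$, whose second moment is $|\mathcal S|$. Hence
\[
\mathbb E\Big[\mathbf 1_{\mathcal G}\,\frac1K\sum_z\big(\hat h(z)-h(z)\big)^2\Big]\lesssim|\mathcal S|J^{-2}+KJ^{-3}\lesssim|\mathcal S|J^{-2}.
\]

All sets in $\mathcal S$ have the same size, so only the term $S$ contributes to the Fourier coefficient of $h$ at $\prod_{j\in S}z_j$. That coefficient is $\theta_S$ times the top coefficient of the majority function, whose modulus is $2^{1-\ell}\binom{\ell-1}{(\ell-1)/2}\approx J^{-1/2}$. Guess $\theta_S$ from the sign of the corresponding coefficient of $\hat h$. By Parseval's identity, each wrong guess contributes $\gtrsim1/J$ to the mean square above. The expected fraction of wrong guesses is thus at most $\mathbb P(\mathcal G^c)+O(1/J)$.

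By Lemma~\ref{lem:rec}, this fraction is at least $1/10$. So for some $\theta$ the error exceeds $\alpha$ with probability at least $1/10-o(1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sample}]
Projection onto $\BB$ deformation retracts the sublevel sets of a DTM, so we may restrict to $x\in\BB$. There
\[
f_\mu(x)=\max_{0\le r\le2}\Big[r-\frac1m\int(r-|x-y|)_+\,d\mu(y)\Big],
\]
the maximum being attained at an $m$-quantile. For the empirical measure $\mu_n$ of $D=(y_1,\dots,y_n)$, we have $|f_D-f_{\mu_n}|\le2/(mn)$. By stability and symmetrization, it suffices to show that for fixed $D$ and independent signs $\theta_i$,
\[
\mathbb E\sup_{x,r}\Big|\frac1n\sum_i\theta_i(r-|x-y_i|)_+\Big|\lesssim\sqrt{\log n/n}.
\]

Let $y_l$ be a data point nearest to $x$. Write $x=y_l+su$ and $y_i=y_l+t_iu_i$, with unit vectors $u,u_i$ and $s,t_i\in[0,2]$. Then $|x-y_i|\ge t_i/2$, so
\[
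|x-y_i|=\max\Big\{t_i/2,\ \sqrt{s^2+t_i^2-2st_i\langle u,u_i\rangle}\Big\}.
\]
The right side is $4$-Lipschitz in $\langle u,u_i\rangle$ and $1$-Lipschitz in $s$. Substitute it, and let $u$ range over all unit vectors.

For fixed $(l,s,r)$, the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) bounds the expected supremum over $u$ by a constant times $n^{-1/2}+\mathbb E|n^{-1}\sum_i\theta_iu_i|\le2n^{-1/2}$. By bounded differences, this supremum is sub-Gaussian about its mean at scale $O(n^{-1/2})$. Take the maximum over the $O(n^3)$ triples with $s,r\in n^{-1}\mathbb Z$. The discretization costs $O(1/n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:agg}]
Let $\pi_i$ be the fraction of indices $j$ with $\db(P_i,P_j)\le2r$. Put
\[
w_i=(\pi_i-0.6)_+\,\mathbf 1\{N_{P_i}(2r)\le3k\},\qquad W=\sum_iw_i .
\]
Add Laplace noise of scale $6/\ep$ to $W$. If the result is below $0.2T$, or if $W=0$, return the empty diagram. Otherwise take $8r$ as the unit of length, put $\bar w=w/W$ and $x_{e,i}=[P_i(B(e,\frac52))]$, and run the routine with $K=600k$,
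\[
\rho=\sum_i\bar w_iP_i,\qquad u_e(c)=\tfrac12-\min\Big\{\tfrac12,\ \sum_{i:\,x_{e,i}\le c}\bar w_i,\ \sum_{i:\,x_{e,i}\ge c}\bar w_i\Big\}.
\]

Consider two adjacent lists, and give the replaced entry and its replacement different indices. Then $\|w-w'\|_1\le2$. Call an entry \emph{central} if it has positive weight in either list. A central entry is within $2r$ of more than $0.6T-1$ of the $T-1$ common entries. So any two central entries are within $4r$ of each other, which is $\frac12$ in the new unit.

The loss $u_e$ vanishes at a weighted median. If $u_e(c)<\frac12$, then $x_{e,i}\le c\le x_{e,j}$ for some central $i,j$. By Lemma~\ref{lem:flow}(a),
\begin{equation}\label{eq:central}
P_l(B(e,2))\le c\le2P_l(B(e,3))\qquad\text{for every central }l .
\end{equation}
Averaging gives \eqref{eq:valid}.

\emph{Privacy.} The noisy values of $W$ are $(\ep/3,0)$-close. If $\min\{W,W'\}<0.1T$, the test is passed with probability at most $\delta_0$ on either list. Otherwise the total variation distance between $\bar w$ and $\bar w'$ is at most $20/T$, which is at most $\gamma$ by the choice of $T$. This gives condition (ii) of Proposition~\ref{prop:core}.

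It also shows that $\rho'-\rho$ is a nonnegative combination, of total weight at most $\gamma$, of differences of central entries. Lemma~\ref{lem:flow}(c) and \eqref{eq:central} then give (iii). Finally, fix a central $P_l$. Every edge active for $\rho$ or $\rho'$ has $P_l(B(e,\frac72))>0$, so Lemma~\ref{lem:flow}(b) gives (i). By (P4), the mechanism is $(\ep,\delta)$-DP.

\emph{Accuracy.} An entry $P_i$ within $r$ of $P$ has $\pi_i\ge0.9$, and $N_{P_i}(2r)\le\frac94k$ by Lemma~\ref{lem:N}(a). Hence $W\ge0.27T$, and the test is passed with probability at least $1-\delta_0$. For such an entry, averaging the inequalities that define $\sim_{1/2}$ gives $\rho\sim_{1/2}P_i$. By Proposition~\ref{prop:core}(a), the output is within $225\cdot8r+r$ of $P$, except with probability $\delta_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cech}]
Take $M=3n^{q+1}$ and the least integer $T$ allowed in Theorem~\ref{thm:agg}. We may assume $T\le n$, since otherwise the bounds are trivial. Split the sample into $T$ blocks of size $\lfloor n/T\rfloor$ and aggregate their \v{C}ech diagrams. One record affects one block, so this is $(\ep,\delta)$-DP.

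The support has an $r/2$-net of at most $\max\{1,4^b/(\kappa r^b)\}$ points. A block misses the ball of radius $r/2$ around a given net point with probability at most $\exp(-\kappa(r/2)^b\lfloor n/T\rfloor)$. Suppose that
\[
r^b\ge C_{\kappa,b}\,T\log(n/\delta)/n
\]
for a large enough constant $C_{\kappa,b}$. Then with probability at least $1-\delta$ every block is $r$-dense in the support. By stability, all block diagrams are within $r$ of the target $P$.

If $P$ has at most $k$ distinct points, then $N_P(r)\le k$, and we may take $r=\tilde O((\sqrt k/(n\ep))^{1/b})$. In general, Lemma~\ref{lem:N}(c) allows $k=(4/r)^2$. Then $T=\tilde O(1/(r\ep))$, and we may take $r=\tilde O((n\ep)^{-1/(b+1)})$.

For optimality, let $n\ep$ be large, $p=1/(100n\ep)$ and $|x|=(p/\kappa)^{1/b}$. Compare the point mass at the origin with the measure that puts mass $p$ at $x$ and the rest at the origin. Both are $(\kappa,b)$-standard. Their supports have degree-$0$ diagrams with at most two points, at distance $|x|/4$ from each other. By Markov's inequality, a sample from the second measure has at most $2/\ep$ nonzero entries with probability at least $0.99$. Applying Lemma~\ref{lem:rec} conditionally on that sample shows that, under one of the two measures, the error is at least $|x|/8$ with probability at least $1/20$.
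\end{proof}

\end{document}
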